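# Stationary Distributions of SGD are universal, even for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** To know which model stochastic gradient descent (SGD) returns after long training with a constant step size, one has to know its stationary distribution. On strongly convex problems this distribution is unique, and it is commonly approximated by a Gaussian around the minimizer or by a Gibbs distribution. In this work, we ask how complicated it can be. We show that for $\ell_2$-regularized logistic regression with uniform sampling, it is PSPACE-complete to decide whether the stationary distribution is concentrated near a given vector or near its negative. We furthermore prove that SGD is universal: up to scaling and inverse-polynomial error, the stationary marginals of efficiently constructible data sets are exactly the distributions that can be sampled in polynomial space.

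## I. Introduction

SGD is the standard method for fitting models to large data sets, and it is often run with a constant step size. Its iterates then usually do not converge to a point. They form a Markov chain, and the result of long training is a sample from a stationary distribution. This distribution determines both the variability between training runs and the bias that averaging cannot remove.

One way of describing it is to let the step size tend to zero, which gives a Gaussian approximation [1], [2] and an expansion of the bias [3]. However, how small the step size has to be depends on the data. Another way is to compare SGD to an explicitly regularized estimator. This works for least squares [4], and for full-batch gradient descent it works for every smooth convex loss [5].

One might therefore hope for an efficiently computable description of SGD that is at least roughly correct on all strongly convex problems. There, every update is a contraction, the initialization is forgotten, and the minimizer is easy to find.

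In this paper, we show that no such description exists unless BPP = PSPACE. Already for logistic regression, sampling noise alone makes SGD evaluate quantified Boolean formulas, and the value of the formula determines the direction of the entire weight vector. We then determine which distributions can occur as stationary marginals.

In summary, we prove a limitation of all efficient descriptions of SGD, and we give a matching characterization of what SGD can express.

## II. Background and Definitions

We fix a rational step size $\eta\in(0,1]$. An *instance* consists of rational vectors $x_1,\dots,x_m$ of Euclidean norm at most $1$ and a rational weight decay $\gamma\in(0,\frac12]$, all written in binary. We absorb the labels into the signs of the $x_i$, so the logistic loss is $\ell(s)=\ln(1+e^s)$. SGD performs the updates
$$w(t+1)=(1-\gamma)\,w(t)-\eta\,\ell'(\langle x_{I_t},w(t)\rangle)\,x_{I_t},\tag{1}$$
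where the $I_t$ are independent and uniform on $\{1,\dots,m\}$. The corresponding objective, $\frac1m\sum_i\ell(\langle x_i,w\rangle)+\frac{\gamma}{2\eta}\|w\|^2$, is smooth and strongly convex.

Since $0\le\ell'\le1$ and $0\le\ell''\le\frac14$, every update is $(1-\gamma)$-Lipschitz and maps the ball of radius $1/\gamma$ to itself. Hence there is a unique stationary distribution $\pi$, supported in this ball, and SGD converges to it from every initialization [6]. Running a stationary copy with the same indices couples the chain started at $w(0)=0$ to a vector $w\sim\pi$ such that
$$\|w(t)-w\|\le(1-\gamma)^t/\gamma .\tag{2}$$

We consider a very coarse question about $\pi$. In the *direction problem*, we are given an instance and a rational $r>0$. We are promised that
$$\mathbb E_\pi\|w-re_1\|^2\le r^2/100\qquad\text{or}\qquad\mathbb E_\pi\|w+re_1\|^2\le r^2/100,$$
where $e_1$ is the first basis vector, and we have to decide which holds.

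We also need a way to specify target distributions. We identify *true* with $+1$ and *false* with $-1$. A *sampler* $(\Phi,A)$ consists of quantified Boolean formulas $\Phi=(\Phi_1,\dots,\Phi_l)$ with common free variables $\omega\in\{\pm1\}^q$, called the *seed*, and a rational $p\times l$ matrix $A$ whose rows have $\ell_1$-norm at most $1$. Its distribution is that of $A\Phi(\omega)\in[-1,1]^p$ for a uniform seed. We compare distributions in the Wasserstein distance $W_2$.

Our two questions are: **Can the stationary distribution of SGD be located efficiently?** and **Which distributions can it express?**

## III. Related work

### A. Descriptions of the stationary distribution

For a fixed, sufficiently regular strongly convex problem and $\eta\to0$, the rescaled stationary distribution becomes Gaussian [1]. Dieuleveut, Durmus and Bach [3] expand its mean in powers of $\eta$, and show that the mean equals the minimizer for quadratic losses. Azizian et al. [7] give a large-deviation description for small step sizes that also covers non-convex objectives. Outside this regime, heavy tails [8] and fractal structure [9] can occur. We know of no earlier characterization of the distributions that arise, or of their computational complexity.

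Ali, Dobriban and Tibshirani [4] ask whether SGD behaves like $\ell_2$-regularization, and establish such a connection for a continuous-time model of least squares. For full-batch gradient descent from zero on any convex $\beta$-smooth objective, with $\eta\le1/\beta$, Wu et al. [5] prove that $w(t)$ is within $\|w(t)\|/\sqrt2$ of the $\ell_2$-regularized minimizer with parameter $1/(\eta t)$. Corollary 1 shows that for SGD no efficiently computable estimator has such a guarantee, unless BPP = PSPACE.

### B. Computational power of gradient methods

The closest work is by Chatziafratis, Roughgarden and Wang [10]. They prove that it is PSPACE-hard to decide whether online gradient descent ever makes a given weight positive. Their reductions use non-smooth losses and an adversarial cyclic order, and they concern the fine-grained behavior of a trajectory. Our result holds for a smooth loss and random sampling. It concerns the whole weight vector at constant relative error, after the initialization has been forgotten.

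Further results show that SGD on designed neural networks emulates efficient learning algorithms [11], and that finding stationary points of non-convex functions is hard [12]. Both rely on non-convexity.

We use several ideas from other areas. Evaluating quantifiers by successive integrations on separated scales appears in Kawamura's proof that Lipschitz differential equations are PSPACE-complete [13]. Separating time scales is standard in stochastic approximation [14]. We control occupation times with Stein's equation [15].

## IV. Theoretical Results

Section IV-A answers our first question negatively. Section IV-B answers the second.

### A. Limitations of efficient descriptions

**Theorem 1.** *For every fixed rational $\eta\in(0,1]$, the direction problem is PSPACE-complete.*

The proof is in Appendices A and B. We assign one weight to each node of a circuit and combine three mechanisms.

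First, correctly classified examples with a large margin act like exponential losses with very small coefficients. We build gates from them, and let the coefficients decrease rapidly along the circuit, so that a gate hardly influences its inputs. Rescaling a feature then sets the speed of its gate independently.

Second, a pair of badly misclassified examples pushes a weight up or down by a nearly constant amount. The pushes cancel in expectation, so the weight diffuses, and its sign is a slowly changing random bit.

Third, a slow gate sees only the time average of a fast input. Suppose this input is $\varphi(b)$ for a fast random bit $b$. Then the average is close to $\frac12(\varphi(1)+\varphi(-1))$, and thresholding it evaluates $\exists b\,\varphi$ or $\forall b\,\varphi$. Nested time scales evaluate nested quantifiers.

**Corollary 1.** *Unless BPP = PSPACE, no randomized polynomial-time algorithm can do any of the following on all instances:*

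1. *sample from a distribution within total variation distance $\frac14$ of $\pi$;*
2. *find, with probability at least $\frac23$, a vector within $\frac12\|\mathbb E_\pi w\|$ of $\mathbb E_\pi w$;*
3. *find, with probability at least $\frac23$, a vector $\hat w$ with $\mathbb E_\pi\|w-\hat w\|^2\le\frac12\mathbb E_\pi\|w\|^2$, whenever one exists.*

The hardness comes from the sampling noise. Full-batch gradient descent converges to the minimizer, which the ellipsoid method approximates in polynomial time. With a fixed cyclic order, the limit cycle is given by the fixed point of a Euclidean contraction, for which polynomially many evaluations suffice [16]. Langevin dynamics has a log-concave stationary distribution, which can be sampled efficiently [17]. All three statements allow exponentially large condition numbers.

Our instances have exponentially small $\gamma$. Some ill-conditioning is necessary: by (2), polynomially bounded $1/\gamma$ allows us to sample by running SGD. The data set also depends on $\eta$, so there is no conflict with the limits in [1], [3].

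### B. SGD is universal

The same mechanisms can produce prescribed distributions.

**Theorem 2.** *Given a sampler with distribution $\mu$ on $[-1,1]^p$ and $\varepsilon\in(0,1)$, one can construct an instance and a number $r>0$ such that, for $w\sim\pi$,*
$$W_2\big(\operatorname{law}\big((w_1,\dots,w_p)/r\big),\ \mu\big)\le\varepsilon .$$
*The construction takes time polynomial in $1/\varepsilon$ and the size of the sampler. The instance satisfies $\gamma\le\varepsilon$ and $\|x_i\|\le\varepsilon$ for all $i$.*

The proof is in Appendix C. We represent the seed by random bits that change more slowly than everything else, and show by symmetry that they are uniform.

Samplers approximate every finitely supported distribution on the cube. So every distribution on the cube, however multimodal, is a limit of rescaled stationary marginals. For data sets of polynomial size, we obtain an exact characterization.

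**Corollary 2.** *Let $\mu_k$ be distributions on $[-1,1]^{p(k)}$, with $p$ a polynomial. The following are equivalent, where "polynomial" refers to $k$ and $1/\varepsilon$.*

1. *A randomized algorithm using polynomial space and at most exponential time samples $\mu_k$ up to $W_2$-error $\varepsilon$.*
2. *A polynomial-time algorithm outputs an instance and a rational $r>0$ such that the stationary law of $(w_1,\dots,w_{p(k)})/r$ is within $\varepsilon$ of $\mu_k$ in $W_2$.*

## V. Conclusion

We determined the expressive power and the computational complexity of the stationary distribution of SGD for regularized logistic regression. Its marginals capture polynomial-space sampling, and even its rough location is PSPACE-complete to find. These are worst-case results, and they make no claim about typical data. They show that an efficient description of SGD needs assumptions beyond smoothness and strong convexity. Our proof uses sampling with replacement, and we leave the stationary distribution under random reshuffling open.

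## Appendix A: Evaluating formulas with SGD

Fix a sampler $(\Phi,A)$. We write each formula in prenex form, as $n\ge1$ quantifiers over $b_1,\dots,b_n$ (outermost first) followed by a NAND circuit $\varphi(\omega,b)$. Dummy variables make $n$ the same for all formulas.

The construction has $N$ nodes, and padding lets us take $N$ as large as we like. We set
$$\delta=1/N,\qquad Q=2^{N^4}.$$
All estimates hold for sufficiently large $N$, with constants depending only on $\eta$. A quantity is *negligible*, written $\mathrm{neg}$, if its absolute value is at most $e^{O(N^3)}Q^{-1/2}$. Times are integers.

### A. The nodes

Node $j$ has a value $z_j$, an input $s_j$ that is an affine function of earlier values, and a potential $G_j(z_j,s_j)$. Its *force* $P_j$ is the derivative of $G_j$ in the first argument. There are three types.

| Type | Potential $G(v,s)$ | Target $g(s)$ |
|---|---|---|
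| source | $\cosh v$ | none |
| follower | $N^2\cosh((v-s)/N)$ | $s$ |
| switch | $\cosh(N^2s-1)\,e^{v}+\cosh(N^2s+1)\,e^{-v}$ | $\frac12\ln\frac{\cosh(N^2s+1)}{\cosh(N^2s-1)}$ |

The force of a follower is $N\sinh((v-s)/N)$. The force of a switch is
$$2\sqrt{\cosh(N^2s-1)\cosh(N^2s+1)}\;\sinh(v-g(s)).$$
In both cases,
$$P\cdot\operatorname{sign}(v-g(s))\ge|v-g(s)|.\tag{3}$$
The target of a switch is odd and satisfies $|g|\le1$. Moreover, $|g(s)-\operatorname{sign}s|\le e^{2-2N}\le\delta$ whenever $|s|\ge\delta$.

We create the following nodes, in this order.

1. One source for each seed bit and for each $b_k$.
2. For each source, a switch that has this source as input.
3. For each NAND gate, in topological order, a switch with input $1-v-v'$, where $v,v'$ are the switches representing its arguments.
4. For each formula, let $v_n$ be the switch representing $\varphi$. For $k=n,\dots,1$, add a follower $y_k$ with input $v_k$, and a switch $v_{k-1}$. The input of $v_{k-1}$ is $y_k+\frac12$ if $b_k$ is existentially quantified, and $y_k-\frac12$ otherwise.
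5. Any number of padding switches with input $0$.
6. The $p$ *output* followers. Their input vector is $A$ times the vector of the $l$ switches $v_0$.

We give node $j$ the coefficient $\lambda_j=Q^{-2j}$, except that all outputs get $\lambda_j=Q^{-2N}$. Thus $\lambda_i\le Q^{-2}\lambda_j$ whenever node $i$ reads node $j$. We also assign speeds.

| Node | Speed $R_j$ |
|---|---|
| switch | $1$ |
| source of $b_k$ | $Q^{-2-4(n-k)}$ |
| follower $y_k$ | $Q^{-4-4(n-k)}$ |
| output | $Q^{-8N}$ |
| seed source | $Q^{-8N-4}$ |

The *box* is the set where $|z_j|\le N$ for sources, $|z_j|\le2$ for switches and $|z_j|\le3$ for followers. Every potential is a sum of at most four exponentials of affine functions. Their linear coefficients are rational and at most $2N^2$ in absolute value. On the box, each exponential is at most $e^{O(N^3)}$.

### B. The data set

We add a coordinate $z_0$ that will provide constant terms. The weights are related to the values by $z_j=\tau_jw_j$, where
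$$\tau_0=Q^{-2},\qquad \tau_j=Q^{-10N}\sqrt{R_j/\lambda_j}\quad(1\le j\le N).$$
Further, let $\kappa=Q^{-30N}/\eta$ and $M=N^6$. For a source $j$, let $\beta_j=Q^{-15N}\sqrt{\lambda_j}/(\eta\tau_j)$. These numbers are rational. We have $\tau_j\le Q^{-9N}$ for $j\ge1$, and $\beta_jN\le1$.

We specify each example by writing $\langle x_i,w\rangle$ as a linear form in $z_0,\dots,z_N$.

- **Gate examples.** Expand $\kappa\sum_j\lambda_jG_j$ into its terms $\exp(\langle c,z\rangle+c_0)$, where $z=(z_1,\dots,z_N)$. For each term, include the form $\langle c,z\rangle-M_cz_0$, with a rational $M_c$ such that $|M_c\ln2+c_0|\le1/Q$. As $c_0=\ln(\kappa\lambda_j)+O(N^2)$, we have $0<M_c=O(N^5)$.
- **Noise examples.** For each source $j$, include the two forms $Mz_0\pm\beta_jz_j$.
- **Anchor examples.** For each source, include $6M$ copies of the form $-z_0$.

There are $m\le7N^7$ examples, and each has norm at most $1/Q$. Set
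$$h=\frac{Q^{-50N}}m,\qquad \rho_*=hQ^{-8N-4},\qquad \gamma=\frac{\rho_*}Q,\qquad T=\frac{2Q^2}{\rho_*}.$$
All numbers have $O(N^5)$ bits, apart from those inherited from $A$, so the instance can be computed in polynomial time.

If the sampled form has coefficient $c_j$ on $z_j$, the update (1) becomes
$$z_j\leftarrow(1-\gamma)z_j-\eta\tau_j^2c_j\,\ell'(\text{form}).$$
We define the rates
$$\rho_0=\eta\tau_0^2/m,\qquad \rho_j=\eta\tau_j^2\kappa\lambda_j/m=hR_j\quad(j\ge1).$$
For a source, let $\sigma_j=\eta\tau_j^2\beta_j$, so that $\sigma_j^2=m\rho_j$. Let $\xi_j(t)=\mp1$ if the example $Mz_0\pm\beta_jz_j$ is sampled at time $t$, and $\xi_j(t)=0$ otherwise. Then $\sigma_j\xi_j$ has mean $0$ and variance $2\rho_j$. For all other nodes, let $\sigma_j\xi_j=0$.

We start SGD at $0$ and write $\mathbb E_t$ for the expectation given the history up to time $t$.

**Lemma 1.** *Suppose $z(t)$ is in the box and $|z_0(t)|\le1$.*

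*(a) The value $z_0$ moves by at most $N^{14}\rho_0$. If $|z_0(t)-\ln2|\ge1/(2Q)$, its expected move is towards $\ln 2$ and has size at least $2\rho_0/Q$.*

*(b) If $|z_0(t)-\ln2|\le1/Q$, then for $j\ge1$ the quantity $D_j(t)=z_j(t+1)-z_j(t)-\sigma_j\xi_j(t)$ satisfies*
$$|D_j(t)|\le hQ,\qquad \mathbb E_tD_j(t)=-\rho_j\,(P_j(t)+\mathrm{neg}).$$

*Proof.* (a) A move is at most $\eta\tau_0^2M+\gamma\le N^{14}\rho_0$. There are $n+q$ sources, so the expected move divided by $\rho_0$ equals
$$2(n+q)M\Big(\frac3{1+e^{z_0}}-1\Big)+M\sum_{\text{noise}}(1-\ell')+\sum_{\text{gate}}M_c\,\ell'-\frac{\gamma z_0}{\rho_0}.$$
The first term is decreasing in $z_0$ and vanishes at $\ln2$. At distance at least $1/(2Q)$ from $\ln2$, its absolute value is at least $3/Q$. The two sums are nonnegative. If $z_0\ge\ln2$, they are at most $Q^{-2}$, because then $1-\ell'\le e^{-M/2}$ for noise examples and $\ell'\le\kappa e^{O(N^3)}$ for gate examples. The last term is at most $Q^{-2}$ in absolute value. This proves (a).

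(b) The form of a gate example is $\langle c,z\rangle+c_0+O(N^5/Q)$, and its term is at most $\kappa e^{O(N^3)}$. As $\ell'(s)=e^s/(1+e^s)$, the value of $\ell'$ equals this term times $1+O(N^5/Q)$. The variable $z_j$ occurs only in $G_j$ and in potentials with $\lambda_i\le Q^{-2}\lambda_j$. Therefore
$$\sum_{\text{gate}}c_j\,\ell'=\kappa\lambda_j\,(P_j+\mathrm{neg}).$$
Multiplying by $-\eta\tau_j^2/m$ gives the claimed mean. A single gate example moves $z_j$ by at most $m\rho_je^{O(N^3)}\le hQ/2$.

A noise example contributes at most $\sigma_je^{-M/2}$ to $|D_j|$. This is $\rho_j\cdot\mathrm{neg}$, since $1/\rho_j=e^{O(N^5)}$. Weight decay contributes at most $\gamma N\le\rho_jN/Q$. Anchor examples do not involve $z_j$. ∎

We will turn such drift estimates into bounds on trajectories with the following observation.

**Lemma 2.** *Let $X_0,X_1,\dots$ be a finite real sequence, $\theta\in\mathbb R$ and $\rho,\zeta\ge0$. Suppose that $X_{t+1}-X_t\le\zeta$ for all $t$. Suppose also that $X_{t_2}-X_{t_1}\le\zeta-\rho(t_2-t_1)$ whenever $X_t>\theta$ for all $t\in[t_1,t_2)$. Then*
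$$X_t\le\max(\theta+2\zeta,\ X_0+\zeta-\rho t).$$

*Proof.* If all values before time $t$ exceed $\theta$, apply the second assumption to $[0,t)$. Otherwise, let $t_1-1$ be the last earlier time with a value at most $\theta$. Then $X_{t_1}\le\theta+\zeta$, and we apply the second assumption to $[t_1,t)$. ∎

### C. The random bits

We compare each source to a reference process that ignores the rest of the circuit:
$$u_j(0)=0,\qquad u_j(t+1)=u_j(t)-\rho_jS(u_j(t))+\sigma_j\xi_j(t).$$
Here $S(u)$ is $\sinh$ applied to the point of $[-N,N]$ nearest to $u$.

Let $\chi$ be $0$ on $(-\infty,2\delta]$, be $1$ on $[3\delta,\infty)$, and be linear in between. Let $\bar\chi$ be its mean under the density proportional to $e^{-\cosh u}$. This density is even and at most $1$, so $\bar\chi\ge\frac12-3\delta$. Define $V$ by $V(0)=0$ and
$$V'(u)=e^{\cosh u}\int_{-\infty}^u(\chi(x)-\bar\chi)\,e^{-\cosh x}\,dx.$$
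It solves Stein's equation,
$$V''(u)-\sinh(u)V'(u)=\chi(u)-\bar\chi.\tag{4}$$
The integral over the whole line is zero, so we may integrate over the tail that points away from $0$. Since $\cosh(|u|+x)-\cosh u\ge x^2/2$ for $x\ge0$, this gives $|V'|\le2$. By (4), on $[-N,N]$ the function $V''$ and its Lipschitz constant are bounded by $e^{O(N)}$.

Let $t_0=Q/\rho_0\le Q^6$. We call a time $t$ *regular* if $z(t)$ is in the box, $|z_0(t)|\le1$, and, in case $t\ge t_0$, also $|z_0(t)-\ln2|\le1/Q$. Let $t^*$ be the minimum of $T$ and the first time that is not regular. Consider the following martingale differences, at most $5N$ sequences in total.

| Difference | Bound $B$ |
|---|---|
| $\sigma_j\xi_j(t)$, for a source $j$ | $\sigma_j$ |
| $V(\pm u_j(t+1))-\mathbb E_tV(\pm u_j(t+1))$ | $4\sigma_j$ |
| $(D_j(t)-\mathbb E_tD_j(t))\,\mathbf 1[t_0\le t<t^*]$ | $2hQ$ |
| $(z_0(t+1)-\mathbb E_tz_0(t+1))\,\mathbf 1[t<t^*]$ | $2N^{14}\rho_0$ |

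We call a run *good* if each sequence, summed over each interval $[t_1,t_2)\subseteq[0,T)$, has absolute value at most $BN^4\sqrt\Delta$. Here and below, $\Delta$ is the length of the interval. By Azuma's inequality and $\ln T=O(N^5)$,
$$\Pr(\text{the run is not good})\le10N\,T^2e^{-N^8/2}\le e^{-N^7}.\tag{5}$$
In a good run, the sums in the first two rows are at most $N^8\sqrt{\rho_j\Delta}$. For the rest of Appendix A we fix a good run, so all remaining arguments are deterministic.

**Lemma 3.** *Let $u$ be a reference process with rate $\rho$. On $[0,T]$, the following hold.*

*(a) $|u|\le N-1$.*

*(b) During any $1/(Q\rho)$ steps, $u$ changes by at most $\delta/2$.*

*(c) For each sign, every interval $[t_1,t_2)$ contains at least $(\frac12-5\delta)\Delta-Q/\rho$ times with $\pm u\ge2\delta$.*

*Proof.* (a) Over an interval on which $u>N/2$, the process increases by at most
$$-\rho\Delta\sinh(N/2)+N^8\sqrt{\rho\Delta}\le\frac{N^{16}}{4\sinh(N/2)}\le1.$$
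Lemma 2 gives $u\le N/2+2$, and the same argument applies to $-u$.

(b) The change is at most $e^N\rho\Delta+N^8\sqrt{\rho\Delta}$, which is negligible for $\rho\Delta\le1/Q$.

(c) By (a), a step of $u$ has conditional mean $-\rho\sinh u$, conditional second moment $2\rho(1+\mathrm{neg})$, and size at most $1/Q$. Taylor's theorem and (4) give
$$\mathbb E_tV(u(t+1))-V(u(t))=\rho\,\big(\chi(u(t))-\bar\chi+\mathrm{neg}\big).$$
We sum over the interval. The total change of $V(u)$ is at most $4N$ in absolute value, and the martingale part is at most $N^8\sqrt{\rho\Delta}\le\delta\rho\Delta+N^{17}$. Hence
$$\sum_t\chi(u(t))\ge(\bar\chi-2\delta)\Delta-(4N+N^{17})/\rho\ge(\tfrac12-5\delta)\Delta-Q/\rho.$$
As $\chi(u)\le\mathbf 1[u\ge2\delta]$, the claim follows for $u$. The same argument applies to $-u$. ∎

### D. The gates

**Lemma 4.** *All times in $[0,T]$ are regular. Furthermore:*

*(a) Every source satisfies $|z_j-u_j|\le\delta/2$ on $[0,T]$.*

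*(b) Suppose the target of a switch or follower $j$ stays in an interval $J\subseteq[-2,2]$ during $[t_1,t_2]\subseteq[0,T]$. Then $z_j$ is within $\delta$ of $J$ during $[t_1+N^2/\rho_j,\,t_2]$.*

*Proof.* We work on $[0,t^*]$ and show that $t^*$ itself is regular. This implies $t^*=T$.

First consider $z_0$. Its martingale part over an interval is at most
$$2N^{18}\rho_0\sqrt\Delta\le\rho_0\Delta/Q+N^{36}Q\rho_0\le\rho_0\Delta/Q+Q^{-2}.$$
By Lemma 1(a), Lemma 2 applies to $\pm(z_0-\ln2)$ with $\theta=1/(2Q)$, $\rho=\rho_0/Q$ and $\zeta=Q^{-2}$. It shows that $|z_0|\le1$ throughout, and that $|z_0-\ln2|\le1/Q$ from time $t_0$ on.

Next, for $j\ge1$ and $0\le t_1\le t_2\le t^*$, we claim that
$$z_j(t_2)-z_j(t_1)=\sum_{t=t_1}^{t_2-1}\big(\sigma_j\xi_j(t)-\rho_jP_j(t)\big)+(1+\rho_j\Delta)\cdot\mathrm{neg}.\tag{6}$$
For the steps from $t_0$ on, this follows from Lemma 1(b), as the martingale part is at most $2hQN^4\sqrt T=\mathrm{neg}$. Before $t_0$, a step moves $z_j$ by at most $2N^2\tau_j^2+\gamma N\le Q^{-17N}$, and the summand in (6) obeys the same bound. These at most $Q^6$ steps contribute a negligible amount. This proves (6). In particular, every single step is negligible.

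For a source, subtract the recursion of $u_j$ from (6). The noise cancels, and $\sinh z_j-\sinh u_j\ge z_j-u_j$ when $z_j\ge u_j$. Lemma 2 applies to $\pm(z_j-u_j)$ with $\theta=\delta/4$, $\rho=0$ and negligible $\zeta$. This gives (a), and $|z_j|\le N$ by Lemma 3(a).

In the situation of (b), equation (3) gives $P_j\ge\delta/2$ whenever $z_j>\theta:=\max J+\delta/2$. By (6) and Lemma 2,
$$z_j(t)\le\max\big(\max J+\delta,\ z_j(t_1)+\delta-\rho_j\delta(t-t_1)/4\big).\tag{7}$$
A symmetric lower bound holds, and both only use the target at times before $t$. Before $t^*$, the targets lie in $[-1,1]$ for switches and in $[-2,2]$ for followers. So (7) with $t_1=0$ shows that $z(t^*)$ is in the box, and $t^*$ is regular. Finally, (b) follows from (7) and $|z_j(t_1)|\le3$. ∎

### E. The quantifiers

We say that an assignment of some Boolean variables is *held* on an interval if, throughout it, each corresponding source has the assigned sign and absolute value at least $\delta$. By Lemmas 3(b) and 4(a), for a source $j$ and $1/(Q\rho_j)\le t\le T$,
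$$\pm u_j(t)\ge2\delta\quad\Longrightarrow\quad\text{the value }\pm1\text{ is held on }[t-1/(Q\rho_j),\,t].\tag{8}$$

Fix one of the formulas. Let $\varphi_k(\omega,b_1,\dots,b_k)$ be its value when only $b_{k+1},\dots,b_n$ are quantified, and let $L_k=Q^{1+4(n-k)}/h$.

**Lemma 5.** *If $(\omega,b_1,\dots,b_k)$ is held on $[t_1,t_2]\subseteq[0,T]$, then $|v_k-\varphi_k(\omega,b_1,\dots,b_k)|\le2\delta$ on $[t_1+L_k,\,t_2]$.*

*Proof.* We use downward induction on $k$. For $k=n$, apply Lemma 4(b) to the switches in topological order. If $v,v'$ are within $2\delta$ of Boolean values, then $1-v-v'$ has the sign of their NAND and absolute value at least $1-4\delta$. So each switch is within $2\delta$ of its correct value $N^2/h$ steps after its inputs are. The total delay is at most $N^3/h\le L_n$.

Now assume the statement for $k$, and let $(\omega,b_1,\dots,b_{k-1})$ be held on $[t_1,t_2]$. Write
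$$\bar\varphi=\tfrac12\big(\varphi_k(\omega,b_1,\dots,b_{k-1},1)+\varphi_k(\omega,b_1,\dots,b_{k-1},-1)\big)\in\{-1,0,1\}.$$
The source of $b_k$ has rate $1/(QL_k)$, and $y_k$ has rate $\alpha=1/(Q^3L_k)$.

Consider any subinterval of $[t_1+L_k,t_2)$, of length $\Delta$. Suppose the reference process of $b_k$ satisfies $\pm u(t)\ge2\delta$ at one of its times. By (8) and the induction hypothesis, $v_k(t)$ is then within $2\delta$ of $\varphi_k(\dots,\pm1)$.

By Lemma 3(c), we can select equally many such times for both signs, leaving out at most $10\delta\Delta+2Q^2L_k$ times. The selected times contribute at most $2\delta\Delta$ to $|\sum_t(v_k(t)-\bar\varphi)|$, and every other time contributes at most $3$. Therefore
$$\Big|\sum_t(v_k(t)-\bar\varphi)\Big|\le32\delta\Delta+6Q^2L_k .$$

On the box, the force of $y_k$ is $y_k-v_k+O(\delta^2)$. So if $y_k>\bar\varphi+\frac15$ on the subinterval, (6) shows that $y_k$ increases by at most
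$$-\alpha\big(\tfrac15-33\delta\big)\Delta+6/Q+\mathrm{neg}\le-\alpha\Delta/10+\mathrm{neg}.$$
By Lemma 2 and the symmetric argument, $|y_k-\bar\varphi|\le\frac14$ from time $t_1+L_k+40/\alpha$ on.

An existential quantifier yields true exactly if $\bar\varphi\ge0$, and a universal one exactly if $\bar\varphi=1$. In both cases, the input of $v_{k-1}$ now has sign $\varphi_{k-1}$ and absolute value at least $\frac14$. Lemma 4(b) completes the induction, because $L_k+40/\alpha+N^2/h\le Q^4L_k=L_{k-1}$. ∎

Let $z_{\rm out}\in\mathbb R^p$ be the vector of output values.

**Lemma 6.** *Let $t\in[T/2,T]$ and $\omega\in\{\pm1\}^q$. If the reference processes of the seed satisfy $\omega_iu_i(t)\ge2\delta$ for all $i$, then $\|z_{\rm out}(t)-A\Phi(\omega)\|_\infty\le3\delta$.*

*Proof.* By (8), $\omega$ is held on $[t-L,t]$ for $L=1/(Q\rho_*)=Q^{8N+3}/h$. By Lemma 5 and the bound on the rows of $A$, the inputs of the outputs are within $2\delta$ of $A\Phi(\omega)$ from time $t-L+L_0$ on. Since $L\ge L_0+N^2Q^{8N}/h$, Lemma 4(b) gives the claim. ∎

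From now on we list the output coordinates of $w$ first. They all have $\tau_j=Q^{-13N}$. So for $r=Q^{13N}$ we have $z_{\rm out}=(w_1,\dots,w_p)/r$.

## Appendix B: Limitations of efficient descriptions

**Theorem 1.** *For every fixed rational $\eta\in(0,1]$, the direction problem is PSPACE-complete.*

*Proof.* Deciding the value of a closed quantified Boolean formula $\Phi$ is PSPACE-complete [18]. Apply Appendix A with $q=0$, $p=l=1$ and $A=1$.

In a good run, Lemma 6 gives $|w_1(T)/r-\Phi|\le3\delta$. As there are no seed sources, all other coordinates have $\tau_j\ge Q^{-12N}$, and thus $|w_j(T)|/r\le NQ^{-N}$. In every run, $\|w(T)\|\le1/\gamma=e^{O(N^5)}$. Together with (5), this yields
$$\mathbb E\|w(T)/r-\Phi e_1\|^2=O(\delta^2).$$
Since $\gamma T=2Q$, the coupling (2) gives the same bound under $\pi$. For large $N$ the promise holds, with the sign $\Phi$. This proves hardness.

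For membership, we first note that $\pi$ can be sampled up to $W_2$-error $2^{-k}$ in space polynomial in $k$ and the input size. By (2), exponentially many steps of SGD suffice, and their counter has polynomial length. By contraction, rounding errors of size $\epsilon$ per step accumulate to at most $\epsilon/\gamma$. Polynomially many random bits per step make the total variation error of the whole index sequence exponentially small. This suffices because the iterates are bounded.

Next, consider any randomized algorithm with polynomial space and exponential time. Its output probabilities can be computed to exponential accuracy in polynomial space by the following standard argument. We square its transition matrix polynomially many times, recomputing entries recursively and rounding them down. Each squaring at most doubles the $\ell_1$-error per row and adds one rounding error per entry. So polynomially many bits of precision suffice.

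Under the promise, a sample with $W_2$-error at most $r/10$ has the correct sign in its first coordinate with probability at least $24/25$, by Markov's inequality. Computing the probability of a positive sign decides the problem. ∎

*Proof of Corollary 1.* Each of the three tasks reveals $\Phi$ on the instances above. In the first, the sample's first coordinate has sign $\Phi$ with probability at least $0.99-0.25$. In the second, the output is within $0.1r+0.55r<r$ of $\Phi re_1$. In the third, $\Phi re_1$ is a valid answer, and by Minkowski's inequality every valid answer is within $0.1r+1.1r/\sqrt2<r$ of it. ∎

## Appendix C: Universality of SGD

**Theorem 2.** *Given a sampler with distribution $\mu$ on $[-1,1]^p$ and $\varepsilon\in(0,1)$, one can construct an instance and a number $r>0$ such that the stationary law of $(w_1,\dots,w_p)/r$ is within $\varepsilon$ of $\mu$ in $W_2$. The construction takes time polynomial in $1/\varepsilon$ and the size of the sampler. The instance satisfies $\gamma\le\varepsilon$ and $\|x_i\|\le\varepsilon$ for all $i$.*

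*Proof.* Take the instance from Appendix A, and choose $t$ uniformly from $[T/2,T)$, independently of the run. Define the seed by $\omega_i=\operatorname{sign}u_i(t)$, breaking ties with independent fair coins.

Exchanging the two noise examples of source $i$ preserves the distribution of the index sequence. It negates $u_i$, because $S$ is odd and $u_i(0)=0$, and it leaves all other reference processes unchanged. Hence $\omega$ is exactly uniform, and $A\Phi(\omega)\sim\mu$.

In a good run, Lemma 3(c) shows that for each $i$, the fraction of times in $[T/2,T)$ with $|u_i|<2\delta$ is at most $10\delta+2/Q\le11\delta$. If $t$ is not such a time for any $i$, Lemma 6 applies. Otherwise, every output coordinate has error at most $4$, since $z(t)$ is in the box. For runs that are not good, we use (5) and $\|z_{\rm out}\|\le1/\gamma$. In total,
$$\mathbb E\|z_{\rm out}(t)-A\Phi(\omega)\|^2\le9p\delta^2+176\,pq\delta+e^{-N^7}\big(1/\gamma+\sqrt p\big)^2=O\Big(\frac{p(q+1)}N\Big).$$

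By (2), the law of $z_{\rm out}(t)$ is within $e^{-Q}/\gamma\le\delta$ of the stationary law of $(w_1,\dots,w_p)/r$ in $W_2$. We pad the construction so that $N\ge Cp(q+1)/\varepsilon^2$ for a sufficiently large constant $C$. Then the total error is at most $\varepsilon$. Finally, $\gamma$ and all $\|x_i\|$ are at most $1/Q\le\varepsilon$. ∎

*Proof of Corollary 2.* The second statement implies the first by the simulation in Appendix B.

Conversely, run the given algorithm with error $\varepsilon/4$ and project its output onto the cube, which does not increase the error. Round each coordinate to a number $\sum_{i\le K}2^{-i}c_i$ with $c_i\in\{\pm1\}$. For a suitable $K=O(\log(p/\varepsilon)+1)$, this costs at most $\varepsilon/4$.

As in Appendix B, the probabilities of the resulting strings, and hence their cumulative sums, can be computed to exponential accuracy in polynomial space. Inverting the cumulative distribution with a uniform seed $\omega$ of polynomial length costs at most another $\varepsilon/4$.

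Each bit $c_i$ is now a polynomial-space predicate of $\omega$. The reduction of [18] expresses such a predicate, in polynomial time, as a quantified Boolean formula with free variables $\omega$. Together with the coefficients $2^{-i}$, these formulas form a sampler. Theorem 2 with error $\varepsilon/4$ completes the proof. ∎
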